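\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{\bf Consistent Nonparametric Interpolation with Data-Dependent Triangulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A triangulation learner uses every observation as a vertex and interpolates the responses linearly on each simplex. With the Delaunay triangulation it is inconsistent on noisy data. We prove that in every fixed dimension $p\geq4$, changing the triangulation alone makes it consistent for classification, and for regression whenever the noise has mass arbitrarily close to zero. No vertex is added or removed and no response is altered. In the plane this is impossible, even for an oracle that knows the true function. In any dimension it requires a superlinear number of simplices. The main geometrical result is that $n$ random points in dimension $p\geq4$ have a triangulation in which nearly all the volume lies in simplices of volume $o(1/n)$, and a triangulation with $\Omega(n\log\log n)$ simplices.
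\end{abstract}

\noindent{KEY WORDS:} Benign overfitting, Consistency, Nonparametric regression, Random triangulation, Simplicial interpolation.

\section{Introduction}
Many successful predictive models fit their noisy training data exactly, and much recent work asks when this is harmless. One of the simplest models of this kind triangulates the observed features and interpolates the responses linearly. It was analyzed as simplicial interpolation by \cite{BHM2018}, and it is the unregularized form of the Delaunay triangulation learner (DTL) of \cite{LiuYin2019}. Liu and Yin motivate the DTL by comparing the Delaunay triangulation with all other triangulations of the same points, among which it minimizes a geometric loss. We make the same comparison for the statistical risk: {\it how well can the best triangulation of the sample predict?}

There are two reasons to expect that no triangulation is consistent:
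\begin{itemize}
\item[(1)] Each prediction uses only $p+1$ responses, so the noise cannot be averaged out.
\item[(2)] Every observation is a vertex. In the usual triangulations a typical vertex influences a volume of order $1/n$, so the noisy observations together influence a fixed fraction of the feature space.
\end{itemize}
The first reason is decisive when the triangulation ignores the responses. We allow it to depend on them, and find that the answer depends on the dimension:
\begin{itemize}
\item[(1)] For $p\geq4$, random points can be triangulated so that nearly all the volume lies in simplices much smaller than $1/n$ (Theorem \ref{thm:geo}). They also have a triangulation with $\Omega(n\log\log n)$ simplices (Corollary \ref{cor:size}).
\item[(2)] For $p\geq4$, a triangulation chosen from the data gives a consistent regression estimate (Theorem \ref{thm:reg}) and a classifier whose error tends to the Bayes error (Theorem \ref{thm:cls}).
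\item[(3)] In every dimension, all triangulations with at most $\Lambda n$ simplices have excess risk at least $\exp(-C\Lambda)$ (Theorem \ref{thm:lower}). In particular, no triangulation is consistent in the plane.
\end{itemize}
The dimension is fixed throughout. For $p=3$ we prove only the restriction in (3), and the existence of a consistent triangulation remains open.

\section{Triangulation}\label{sec:tri}
All vertices in this paper come from a finite set in general position in $\mathbb{R}^p$, $p\geq2$, meaning that no $p+1$ of its points lie on a hyperplane. This holds almost surely for our random points. We write $[v_0,\ldots,v_p]$ for a simplex and $|\cdot|$ for volume.

\begin{definition}
A triangulation of a finite set $P$ is a family of $p$-simplices with vertex set $P$, whose union is the convex hull of $P$, and any two of which meet in a common face, possibly empty. Its size is the number of simplices. The star of a vertex is the union of the simplices that contain it.
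\end{definition}

We use two standard facts \citep{DRS2010}.
\begin{itemize}
\item[(T1)] In general position, simplices with disjoint interiors and a convex union form a triangulation of their vertex set. Indeed, the hyperplane of an interior facet contains only $p$ vertices, so the same facet bounds a simplex on its other side. Two simplices containing a point $x$ are therefore linked by a sequence of simplices in which consecutive ones share a facet containing $x$. Hence the smallest face containing $x$ is the same in both.
\item[(T2)] Further points can be inserted one at a time. A point inside a simplex is joined to the facets of that simplex, and a point outside the convex hull is joined to the boundary facets it sees. No other simplex changes.
\end{itemize}

In the plane, every triangulation of $n$ points has size at most $2n$. For $p\geq3$ the size depends on the triangulation. The Delaunay triangulation of uniform points in a ball has linear expected size \citep{Dwyer1991}. \cite{EPW1990} asked how large a triangulation every set in general position must have, and \cite{Brass2005} found sets in $\mathbb{R}^3$ with none larger than $O(n^{5/3})$. We know of no earlier superlinear construction for uniform random points in a cube.

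The closest earlier idea is due to \citet[Proposition 3.1 and Theorem 1.4]{SSW2017}. They study sets that meet every convex body of a given volume. By changing affine coordinates repeatedly, they collect points near a line one at a time, and they find a convex body of volume $\varepsilon$ containing $\Omega(\log\log(1/\varepsilon))$ points of any $\varepsilon$-net for convex sets. Our construction also gains one nearly collinear point at each change of scale. Their argument produces a single configuration. We need configurations that fill almost the whole space without overlapping and fit into one triangulation, and this is where the dimension matters.

\section{Data-Dependent Triangulation Learner}
\subsection{Formalization}
Let $(X_1,y_1),\ldots,(X_n,y_n)$ be i.i.d.\ copies of $(X,y)$. Throughout, we assume that
\begin{itemize}
\item[(1)] $X$ has a density $f$ on $Q=[0,1]^p$ with $0<f_0\leq f\leq f_1<\infty$;
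\item[(2)] $\psi(x)=\E(y\mid X=x)$ is continuous on $Q$;
\item[(3)] the noise $\epsilon=y-\psi(X)$ satisfies $\E(\epsilon^2\mid X)\leq\sigma^2<\infty$.
\end{itemize}
For a triangulation $\T$ of $\{X_1,\ldots,X_n\}$, let $F_\T$ be the function that is affine on every simplex and satisfies $F_\T(X_i)=y_i$ for all $i$. Outside the convex hull it returns the response of the nearest observation, as the DTL does. Its excess risk is
$$R(\T)=\int_Q|F_\T-\psi|^2f\,dx.$$
For classification, $y\in\{0,1\}$ and the prediction is $g_\T=I(F_\T>1/2)$. The Bayes rule is $g^*=I(\psi>1/2)$, and the error of $g_\T$ exceeds the Bayes error by
$$R_c(\T)=\int_Q|2\psi-1|\,I(g_\T\neq g^*)f\,dx.$$

\subsection{Optimization}
The only parameter of the learner is $\T$. Adapting a triangulation to function values goes back to \cite{DLR1990} in noiseless approximation. Here we choose it with a pilot estimate $\tilde\psi$, which for definiteness is the histogram estimate on a regular grid of side $1/\lceil n^{1/(2p)}\rceil$. With $\|\cdot\|_2$ the norm of $L_2(Q,dx)$, it satisfies $\E\|\tilde\psi-\psi\|_2^2\to0$, at a polynomial rate if $\psi$ is H\"older continuous \citep[Chapter 4]{GKKW2002}. Define
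\begin{equation}\label{eq:learner}
\hat\T=\arg\min_\T\|F_\T-\tilde\psi\|_2,\qquad
\hat\T_c=\arg\min_\T\int_Q(1-2\tilde\psi)\,g_\T\,dx,
\end{equation}
with ties broken by a fixed rule. The pilot only selects the simplices. The values at the vertices remain the raw responses.

For every $\T$, the triangle inequality gives $\|F_{\hat\T}-\psi\|_2\leq\|F_\T-\psi\|_2+2\|\tilde\psi-\psi\|_2$. For any classifier $g$ we have $\int(1-2\psi)(g-g^*)=\int|2\psi-1|I(g\neq g^*)$. Since $f_0\leq f\leq f_1$, it follows that
\begin{equation}\label{eq:oracle}
R(\hat\T)\leq C\big\{R(\T)+\|\tilde\psi-\psi\|_2^2\big\},\qquad
R_c(\hat\T_c)\leq C\big\{R_c(\T)+\|\tilde\psi-\psi\|_2\big\}.
\end{equation}
It therefore suffices to show that a good triangulation exists. Its construction may use the true distribution and extra randomness.

\section{Theoretical Properties}
We first triangulate a set of observations with small noise, using simplices of volume $o(1/n)$. When the other observations are inserted by (T2), each disturbs only the simplex in which it falls, so together they disturb a volume $o(1)$. To obtain such small simplices, we replace one edge of a simplex by a nearly straight path with $L$ edges. This divides the simplex into $L$ parts, and the same path serves many simplices.

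The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $p$ in the lemmas of Section \ref{sec:refine} and in Theorem \ref{thm:geo}, and may also depend on the distribution of $(X,y)$ elsewhere.

\subsection{Geometrical Refinement Properties}\label{sec:refine}
Let $p\geq4$, fix an intensity $\nu>0$ and an integer $L\geq2$, and put
$$\kappa=\frac1{10p},\qquad\gamma=\frac\kappa4,\qquad K=3^{1/\kappa}.$$
Let $\Sigma$ be a simplex with barycentric coordinates $\lambda_v$, indexed by its vertices $v$. We define its {\it mass}, its norm, and its {\it shadow} along a vector $e$ by
$$w(\Sigma)=\nu|\Sigma|,\qquad
\|e\|_\Sigma=\frac12\sum_v|\lambda_v(x+e)-\lambda_v(x)|,\qquad
s_e(\Sigma)=w(\Sigma)\|e\|_\Sigma.$$
The norm does not depend on $x$. A translation by $e$ changes each $\lambda_v$ by at most $\|e\|_\Sigma$, and $\Sigma$ has diameter one in its own norm.

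The gradient of $\lambda_v$ is normal to the facet opposite $v$, and its length is the area of that facet divided by $p|\Sigma|$. The projections of the facets along $e\neq0$ cover the projection of $\Sigma$ twice. Hence, with $\|e\|$ the Euclidean length,
\begin{equation}\label{eq:shadow}
s_e(\Sigma)=\frac{\nu\|e\|}{p}\,{\rm area}\big(\text{projection of $\Sigma$ onto $e^\perp$}\big).
\end{equation}
In particular, for simplices $\Sigma'\subset\Sigma$,
\begin{equation}\label{eq:mono}
s_e(\Sigma')\leq s_e(\Sigma),\qquad\text{that is,}\qquad
\|e\|_{\Sigma'}\leq\frac{|\Sigma|}{|\Sigma'|}\,\|e\|_\Sigma.
\end{equation}

\begin{definition}
Let $1\leq m\leq L$, and put $t_j=j/L$ for $j<m$ and $t_m=1$. A book of order $m$ consists of a frame, which is a simplex $\Sigma=[a,a',B]$ with $B=(b_1,\ldots,b_{p-1})$, and a spine, which is a sequence of points $a_0=a,a_1,\ldots,a_m=a'$. Its deviations and its bend are
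$$e_j=a_j-(1-t_j)a-t_ja',\qquad\beta=L\max_j\|e_j\|_\Sigma,$$
and we require $\beta<1/5$. Its pages are the simplices $[a_{j-1},a_j,B]$, $j=1,\ldots,m$, and its mass is $w(\Sigma)$. A triangulation contains the book if it contains all the pages.
\end{definition}

The signed volume of a page relative to the frame is the determinant of the barycentric coordinates of its vertices. This equals $t_j-t_{j-1}$ when the deviations vanish. A determinant is multilinear and bounded by the product of the $\ell_1$ norms of its columns, and each deviation has $\ell_1$ norm at most $2\beta/L$. Thus
\begin{equation}\label{eq:page}
\left|\frac{\text{signed volume of }[a_{j-1},a_j,B]}{\text{signed volume of }[a,a',B]}-(t_j-t_{j-1})\right|\leq\frac{4\beta}L+\frac{4\beta^2}{L^2}\leq\frac{5\beta}L.
\end{equation}
As $t_j-t_{j-1}\geq1/L$, every page has the same orientation as its frame. We write $B_i(x)$ for $B$ with $b_i$ replaced by $x$.

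\begin{lemma}\label{lem:insert}
Suppose that a triangulation contains a book with frame $\Sigma=[a,a',B]$ and bend $\beta<\delta/5$. Let $x$ be a point whose barycentric coordinates in $\Sigma$ are all at least $\delta$.
\begin{itemize}
\item[(a)] The frames $[a,a',B_i(x)]$, $i=1,\ldots,p-1$, with the same spine, are books. Their pages, together with $[a,x,B]$ and $[x,a',B]$, can replace the original pages in the triangulation.
\item[(b)] Suppose also that $m<L$ and that the spine $a_0,\ldots,a_{m-1},x,a'$ has bend less than $1/5$ in $\Sigma$. Then $x$ is interior to the last page, and inserting it gives a triangulation containing this book of order $m+1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Each new frame lies in $\Sigma$, has the orientation of $\Sigma$, and has volume at least $\delta|\Sigma|$. By (\ref{eq:mono}) its bend is at most $\beta/\delta<1/5$. Hence all the listed simplices have the orientation of $\Sigma$.

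Let $\chi$ be the indicator function of a simplex multiplied by its orientation relative to $\Sigma$. Coning the boundary of a simplex from $x$ gives
$$\chi[v_0,\ldots,v_p]=\sum_{i=0}^p\chi[v_0,\ldots,v_{i-1},x,v_{i+1},\ldots,v_p]\quad\text{almost everywhere}.$$
Sum this over the pages. For $0<j<m$ the terms $\chi[x,a_j,B]$ and $\chi[a_j,x,B]$ cancel, and the remaining terms are exactly the listed simplices. All their signs are positive, so they have disjoint interiors and the same union as the original pages. Now apply (T1).

(b) Replacing one vertex of $[a_{m-1},a',B]$ by $x$ gives either a page of the longer book or a page of a book in (a). All of these have the orientation of $\Sigma$, so $x$ is interior to the last page.
\end{proof}

A {\it bisection} of $[a,a',B]$ at an interior point $z$ of an edge $b_ib_l$ divides it into $[a,a',B_i(z)]$ and $[a,a',B_l(z)]$. Both parts keep the edge $aa'$. The next lemma is the only step that needs $p\geq4$.

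\begin{lemma}\label{lem:bisect}
For every simplex $\Sigma=[a,a',B]$, vector $e$ and integer $k\geq1$, successive bisections divide $\Sigma$ into at most $4k$ simplices, each of volume at most $|\Sigma|/k$, whose shadows along $e$ sum to at most $2s_e(\Sigma)$.
\end{lemma}
\begin{proof}
As $p\geq4$, there is a triangle $\Delta=[b_1,b_2,b_3]$. We bisect only within $\Delta$. Each piece is then the convex hull of a triangle $\Delta'\subset\Delta$ and the other vertices of $\Sigma$, and its volume is proportional to the area of $\Delta'$.

The map $x\mapsto(\lambda_{b_1}(x):\lambda_{b_2}(x):\lambda_{b_3}(x))$ takes the interior of that piece into the interior of $\Delta'$, viewed in the projective plane of $\Delta$. It takes every line parallel to $e$ into a line through one fixed point $o$. The homogeneous coordinates of $o$ are the increments of the three coordinates along $e$; if these all vanish, any $o$ will do. By (\ref{eq:shadow}), it suffices to divide $\Delta$ so that each line through $o$ meets the interiors of at most two triangles.

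If $o\in\Delta$, at most three bisections give at most four triangles with vertex $o$. Divide each into $k$ triangles of equal area by segments from $o$. Each ray from $o$ meets the interior of at most one of them.

If $o\notin\Delta$, the lines through $o$ that meet $\Delta$ are linearly ordered. Bisect along the line through the middle vertex in this order, unless two vertices lie on the same line. We obtain at most two triangles $v_1v_2v_3$, each with a side $v_1v_2$ on a line through $o$. In each, take $k-1$ lines through $o$ that divide it into $k$ strips of equal area. Let the line next to $v_1v_2$ meet $v_1v_3$ at $v_1'$ and $v_2v_3$ at $v_2'$. Bisecting along $v_2v_1'$ and then along $v_1'v_2'$ cuts off the first strip as two triangles. Repeat in $v_1'v_2'v_3$. A line through $o$ meets the interior of at most one strip.
\end{proof}

We next carry out these bisections approximately, with data points. A set $P$ {\it samples} a simplex $\Sigma$ of mass $W$ if every point of $\Sigma$ is within $\|\cdot\|_\Sigma$-distance $W^{-5\kappa}$ of $P\cap\Sigma$.

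\begin{lemma}\label{lem:step}
There is a constant $W_0\geq K$, depending only on $p$, with the following property. Suppose that a triangulation contains a book of mass $W\geq W_0$ and bend at most $W^{-\kappa}$, whose frame $\Sigma$ is sampled by $P$. Let $e$ be any vector. Then the union of the pages can be retriangulated, with new vertices from $P\cap\Sigma$, so that it contains a family of books with the same spine, called the children. They have no common pages, and their frames $\Sigma_i\subset\Sigma$ have disjoint interiors and satisfy
$$W^{1/2}\leq w(\Sigma_i)\leq\frac WK,\qquad
\sum_i|\Sigma_i|\geq(1-CW^{-\gamma})|\Sigma|,\qquad
\sum_is_e(\Sigma_i)\leq3s_e(\Sigma).$$
\end{lemma}
\begin{proof}
Put $\theta=W^{-\gamma}$ and $\delta=\theta^2$. The bend is at most $\theta^4$ and the sampling distance is $\theta^{20}$. We take $W_0$ large, so that $\theta$ is as small as needed.

Lemma \ref{lem:bisect} with $k=2K$ gives a binary tree of simplices with at most $8K$ leaves. Keep the nodes of volume at least $\theta|\Sigma|$. For each kept node $J$, of depth $\ell$, we construct a book whose frame $J'\subset\Sigma$ has its vertices within $\|\cdot\|_\Sigma$-distance $(2p+3)\ell\delta$ of the corresponding vertices of $J$. At the root we use the given book.

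Suppose that $J'$ has been constructed. By (\ref{eq:mono}), corresponding vertices of $J$ and $J'$ are within $\|\cdot\|_J$-distance $C\theta$. The matrix that converts between their barycentric coordinates is thus the identity plus $O(\theta)$, and
\begin{equation}\label{eq:close}
|J'|=\{1+O(\theta)\}|J|,\qquad\|\cdot\|_{J'}=\{1+O(\theta)\}\|\cdot\|_J.
\end{equation}
In particular $|J'|\geq\theta|\Sigma|/2$, so by (\ref{eq:mono}) the bend in $J'$ is at most $2\theta^3<\delta/5$.

Let $J$ be bisected at a point $z$ of its edge $b_ib_l$, and let $z'$ be the point of $J'$ with the same barycentric coordinates. Move it inward to
\begin{equation}\label{eq:inward}
z^*=\{1-2(p+1)\delta\}z'+2\delta\sum_{v\text{ vertex of }J'}v,
\end{equation}
whose coordinates in $J'$ are at least $2\delta$. Choose $x\in P\cap\Sigma$ with $\|x-z^*\|_\Sigma\leq\theta^{20}$. Then $\|x-z^*\|_{J'}\leq2\theta^{19}\leq\delta$, so Lemma \ref{lem:insert}(a) applies to $J'$ and $x$. Assign the new books with indices $i$ and $l$ to the two children of $J$. The induction continues because
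$$\|x-z\|_\Sigma\leq\|x-z^*\|_\Sigma+\|z^*-z'\|_\Sigma+\|z'-z\|_\Sigma\leq\delta+2(p+1)\delta+(2p+3)\ell\delta.$$
All other simplices created by the insertion stay in the triangulation unchanged.

The required books are those of the kept leaves. The other leaves have total volume at most $8K\theta|\Sigma|$. The three estimates follow from Lemma \ref{lem:bisect}, (\ref{eq:close}) and $\theta W/2\geq W^{1/2}$.
\end{proof}

\subsection{Geometrical Asymptotic Properties}
A Poisson process of intensity $\nu$ has one point per volume $1/\nu$. On a lattice of that density, every simplex has volume at least $1/(p!\,\nu)$. Random points can fill space with far smaller simplices.

\begin{theorem}\label{thm:geo}
Let $p\geq4$, let $\Pi$ be a Poisson process of intensity $\nu$ on $Q$, and put
$$L=\left\lfloor\frac{\log\log\nu}{2\log(2/\kappa)}\right\rfloor.$$
Suppose that $\nu$ is large enough in terms of $p$, and that $W_0\leq M\leq L$. With probability at least $1-\nu^{-1/3}$, a subset of $\Pi$ has a triangulation containing a family $\G$ of simplices such that
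\begin{itemize}
\item[(1)] each simplex of $\G$ has volume at most $2M/(L\nu)$ and diameter at most $C\nu^{-1/(2p)}$;
\item[(2)] the total volume of $\G$ is at least $1-CM^{-\gamma}$.
\end{itemize}
\end{theorem}

The proof proceeds in rounds. A round adds one point to the spine, with some deviation $e$, and then applies Lemma \ref{lem:step} repeatedly. Each application divides the masses by at least $K$, but multiplies the total shadow along $e$ by at most $3$. Most books therefore reach a shadow below $1/L$ while their mass is still large. By (\ref{eq:mono}) this bound persists under all later subdivision, so the next round is free to cut in a different direction.

\begin{proof}[Proof of Theorem \ref{thm:geo}]
Split $\Pi$ at random into independent Poisson processes $\Pi_k$, $k\geq0$, of intensities $\nu/\{(k+1)(k+2)\}$. We use $\Pi_0$ to start. A frame with mass in $[2^k,2^{k+1})$ has {\it class} $k$. Whenever we operate on a book of class $k$, we take the new vertices from $\Pi_k$ by a fixed rule. If $\Pi_k$ does not sample its frame, we {\it abandon} the book, which means that its pages remain in the triangulation and are not used again.

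\medskip\noindent{\it Step 1: The initial books.}
Divide $Q$ into cubes of side $h=1/\lfloor\nu^{1/(2p)}\rfloor$. With probability at least $1-\nu^{1/2}\exp(-c\nu^{1/2})$, each cube contains a point of $\Pi_0$. On this event, choose one point in each cube and form their Delaunay triangulation.

Every ball of radius $r=2\sqrt p\,h$ in $Q$ has a chosen point in its interior. A point outside the convex hull, or in a Delaunay simplex of circumradius at least $r$, lies in a ball of radius $r$ with no chosen point in its interior. It is therefore within $2r$ of the boundary of $Q$. Thus the simplices of diameter at most $2r$ cover a volume at least $1-Ch$. There are at most $Ch^{-p}\leq C\nu^{1/2}$ of them, so those of mass less than $\nu^{1/4}$ have total volume at most $C\nu^{-1/4}$. Regard each of the others as a book of order one.

Call a book {\it straight} if $Ls_{e_j}(\Sigma)\leq1$ for all its deviations, or equivalently if $\beta\leq1/w(\Sigma)$. The initial books have bend zero and are straight.

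\medskip\noindent{\it Step 2: One round.}
Consider a straight book of order $m<L$ with a sampled frame $\Sigma$ of mass $W$, where $W^\kappa\geq L$. Recall that $L\geq W_0\geq K$. Put $\delta=W^{-5\kappa}$ and $z=(1-m/L)a+(m/L)a'$. Move $z$ inward in $\Sigma$ as in (\ref{eq:inward}), and choose a sample point $x$ within $\|\cdot\|_\Sigma$-distance $\delta$ of the result. All barycentric coordinates of $x$ are at least $\delta$, and $e=x-z$ satisfies
$$\|e\|_\Sigma\leq(2p+3)\delta\leq W^{-4\kappa}.$$
The old bend is at most $1/W<\delta/5$, and the bend with $x$ added to the spine is at most $W^{-3\kappa}<1/5$. Lemma \ref{lem:insert}(b) gives a book of order $m+1$ with the same frame, whose only new deviation is $e$.

Treat this book and its descendants by the following rule, where $\Sigma'$ is the current frame and $W'$ is its mass:
\begin{itemize}
\item[(i)] if $\|e\|_{\Sigma'}>W^{-2\kappa}$, abandon the book;
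\item[(ii)] otherwise, if $W'\leq W^\kappa$, output the book;
\item[(iii)] otherwise, replace it by its children from Lemma \ref{lem:step}, using the vector $e$.
\end{itemize}
By (\ref{eq:mono}), the old deviations always satisfy $Ls_{e_j}(\Sigma')\leq1$. In case (iii) we have $W'>W_0$, and the bend is at most $\max(1/W',LW^{-2\kappa})\leq(W')^{-\kappa}$, as Lemma \ref{lem:step} requires. In case (ii) we have $Ls_e(\Sigma')\leq LW^{-\kappa}\leq1$. Hence the output books are straight, have order $m+1$, and have mass between $W^{\kappa/2}$ and $W^\kappa$.

Masses decrease by a factor of at least $K$ in each generation and remain at least one. There are thus at most $\log_KW$ generations. The books abandoned under (i) have no descendants, so their shadows along $e$ sum to at most
$$3^{\log_KW}s_e(\Sigma)\leq W^\kappa\cdot W^{1-4\kappa}.$$
Each has mass less than $W^{2\kappa}$ times its shadow. Their frames therefore have total volume at most
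\begin{equation}\label{eq:abandon}
W^{-\kappa}|\Sigma|.
\end{equation}

\medskip\noindent{\it Step 3: Iteration.}
Perform $L-1$ rounds, each on the books output by the previous one. By the choice of $L$, every book that starts or ends a round has mass $W$ with
$$\log W\geq\frac14\left(\frac\kappa2\right)^{L}\log\nu\geq\frac14\sqrt{\log\nu}.$$
Thus $W^\kappa\geq L$ holds throughout when $\nu$ is large.

We now have straight books of order $L$. Apply Lemma \ref{lem:step} with $e=0$ to them and to their descendants as long as the mass exceeds $M$. This is allowed because children of straight books are straight. The final books have mass between $M^{1/2}$ and $M$, and bend at most $M^{-1/2}$. Let $\G$ consist of their pages.

By (\ref{eq:page}), each page has volume at most $2M/(L\nu)$, and the pages of a final book have total volume at least $1-5M^{-1/2}$ times that of its frame. All retriangulation took place inside the initial simplices, which gives the bound on the diameter. This proves (1).

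\medskip\noindent{\it Step 4: The volume lost.}
A child has a strictly smaller class than its parent. Hence the frames of class $k$ have disjoint interiors, and they are determined by $\Pi_0$ and the $\Pi_j$ with $j>k$. In particular they are independent of $\Pi_k$.

Let $\Sigma$ be such a frame, of mass $W>M$. It has a net of $\|\cdot\|_\Sigma$-radius $W^{-5\kappa}/2$ with at most $CW^{5\kappa p}=CW^{1/2}$ points. Shrinking $\Sigma$ towards a net point by the factor $W^{-5\kappa}/2$ gives a simplex of mass $2^{-p}W^{1/2}$. If $\Pi_k$ meets all these simplices, then it samples $\Sigma$. The conditional probability that it does not is at most
$$CW^{1/2}\exp\big(-cW^{1/2}/\log^2W\big)\leq CW^{-\gamma}.$$

Charge three losses of frame volume to $\Sigma$: its whole volume if it is abandoned for lack of sampling, the loss in Lemma \ref{lem:step}, and the loss (\ref{eq:abandon}) if it starts a round. The expected charge is at most $CW^{-\gamma}|\Sigma|$. Given $\Pi_0$, the expected total charge inside an initial simplex $S$ is therefore at most
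$$C|S|\sum_{k:\,2^{k+1}>M}2^{-k\gamma}\leq CM^{-\gamma}|S|.$$
By Step 3, the volume $V_S$ covered by $\G$ inside $S$ has conditional mean at least $(1-CM^{-\gamma})|S|$.

Given $\Pi_0$, the $V_S$ are independent, since each depends only on the points in $S$. Also $0\leq V_S\leq|S|\leq C\nu^{-1/2}$. Their sum has conditional mean at least $1-CM^{-\gamma}$ by Step 1, and conditional variance at most $C\nu^{-1/2}$. By Chebyshev's inequality it falls more than $M^{-\gamma}$ below its mean with probability at most $CM^{2\gamma}\nu^{-1/2}$. This proves (2).
\end{proof}

\begin{corollary}\label{cor:size}
Let $p\geq4$. With probability tending to one, $X_1,\ldots,X_n$ have a triangulation with at least $cn\log\log n$ simplices.
\end{corollary}
\begin{proof}
Extend the sample to an infinite sequence, take its first $N_0\sim{\rm Poisson}(n/2)$ terms, and keep $X_i$ with probability $f_0/f(X_i)$. The result is a Poisson process of intensity $\nu=f_0n/2$, which is contained in the sample with probability tending to one. Apply Theorem \ref{thm:geo} with a constant $M$ for which $CM^{-\gamma}\leq1/2$. Then $\G$ has at least $L\nu/(4M)$ members. Inserting the other points by (T2) does not decrease the size.
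\end{proof}

\subsection{General Case}
Theorem \ref{thm:geo} lets us confine the influence of unwanted observations to a small volume. Let $G\subset Q\times\mathbb{R}$ be measurable, and call an observation {\it good} if it belongs to $G$. Write $\epsilon_i=y_i-\psi(X_i)$.

\begin{lemma}\label{lem:select}
Let $p\geq4$ and $n\geq\max(16,p+1)$, and suppose that $\Prob\{(X,y)\in G\mid X\}\geq q>0$ almost surely. On an enlarged probability space there are a triangulation $\T$ of $\{X_1,\ldots,X_n\}$ and a union $A$ of some of its simplices such that
\begin{itemize}
\item[(1)] the simplices in $A$ have only good vertices and have diameter at most $Cn^{-1/(4p)}$;
\item[(2)] $\E(1-|A|)\leq Cq^{-1}(\log\log n)^{-\gamma/2}$;
\item[(3)] $\T$, $A$ and the $X_i$ are measurable with respect to a $\sigma$-field $\F$ for which $\E[\epsilon_i^2I\{(X_i,y_i)\notin G\}\mid\F]\leq2\sigma^2$ for all $i$.
\end{itemize}
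The constant $C$ does not depend on $G$ or $q$.
\end{lemma}
\begin{proof}
We may assume that $n$ is large and $q\geq1/\log\log n$, since otherwise the Delaunay triangulation and $A=\varnothing$ will do. Extend the sample to an infinite sequence. Mark each good observation independently with probability
$$\frac{qf_0}{2f(X_i)\,\Prob\{(X_i,y_i)\in G\mid X_i\}}.$$
Let $N_0\sim{\rm Poisson}(n/2)$ be independent of everything else, and let $\F$ be generated by $N_0$, the $X_i$ and the marks. Given $X_i$, an observation is unmarked with probability at least $1/2$, and every marked observation is good. This gives the inequality in (3).

The marked $X_i$ with $i\leq N_0$ form a Poisson process $\Pi$ of intensity $\nu=qf_0n/4\geq\sqrt n$. Apply Theorem \ref{thm:geo} with $M=\sqrt L$. When a triangulation and a family $\G$ as in that theorem exist, choose them by a fixed rule depending only on $\Pi$. If also $N_0\leq n$, insert the rest of the sample by (T2) to obtain $\T$. Otherwise use the Delaunay triangulation and $A=\varnothing$; this has probability at most $\nu^{-1/3}+\exp(-cn)$.

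Call $S\in\G$ clean if it contains no unmarked $X_i$ with $i\leq N_0$ and none of $X_{N_0+1},\ldots,X_{N_0+n}$. Both of these point sets are independent of $\Pi$. Hence
$$\Prob(S\text{ is not clean}\mid\Pi)\leq2nf_1|S|\leq\frac{C}{q\sqrt L}.$$
Every sample point in a clean simplex is good, so (T2) divides it into simplices with good vertices. Let $A$ be the union of the clean simplices. Then (1) holds, and (2) follows from Theorem \ref{thm:geo} and $L\geq c\log\log n$.
\end{proof}

Below, $\omega_n$ is the modulus of continuity of $\psi$ at the diameter bound in Lemma \ref{lem:select}, so $\omega_n\to0$.

\subsubsection*{Regression}
\begin{theorem}\label{thm:reg}
Let $p\geq4$. Assume that for every $\eta>0$ there is $q(\eta)>0$ with $\Prob(|\epsilon|\leq\eta\mid X)\geq q(\eta)$ almost surely. Then the interpolating estimate defined by (\ref{eq:learner}) is consistent:
$$\E|F_{\hat\T}(X)-\psi(X)|^2=\E R(\hat\T)\to0.$$
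If moreover $\psi$ is H\"older continuous and $q(\eta)\geq c\eta^\alpha$ for some $\alpha\geq0$ and all $\eta\leq1$, then $\E R(\hat\T)=O\{(\log\log n)^{-\gamma/(\alpha+2)}\}$.
\end{theorem}
\begin{proof}
Fix $\eta\leq1$ and apply Lemma \ref{lem:select} with $G=\{(x,y):|y-\psi(x)|\leq\eta\}$. On $A$ we have $|F_\T-\psi|\leq\eta+\omega_n$. At every $x\in Q$, the value $F_\T(x)$ is a convex combination of responses with $\F$-measurable weights. Since $\E(\epsilon_i^2\mid\F)\leq1+2\sigma^2$ and $\psi$ is bounded, Jensen's inequality gives $\E\{|F_\T(x)-\psi(x)|^2\mid\F\}\leq C$. As $A$ is $\F$-measurable,
$$\E R(\T)\leq(\eta+\omega_n)^2+Cq(\eta)^{-1}(\log\log n)^{-\gamma/2}.$$
Use (\ref{eq:oracle}), and let $n\to\infty$ and then $\eta\to0$. For the rate, take $\eta=(\log\log n)^{-\gamma/(2\alpha+4)}$.
\end{proof}

Gaussian noise independent of $X$ satisfies the assumptions with $\alpha=1$. For any noise independent of $X$, the first assumption says that zero is in the support of $\epsilon$. It is then also necessary, as we note after Theorem \ref{thm:lower}.

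\subsubsection*{Classification}
No condition on the label noise is needed.
\begin{theorem}\label{thm:cls}
Let $p\geq4$ and $y\in\{0,1\}$. The classifier $g_{\hat\T_c}$ has zero training error, and its expected misclassification probability converges to the Bayes error. If $\psi$ is H\"older continuous, then $\E R_c(\hat\T_c)=O\{(\log\log n)^{-\gamma/2}\}$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:select} with $G=\{(x,y):y=g^*(x)\}$ and $q=1/2$. If $x\in A$ and $|\psi(x)-1/2|>\omega_n$, then $x$ lies in a simplex whose vertices all have the label $g^*(x)$, so $g_\T(x)=g^*(x)$. Hence
$$\E R_c(\T)\leq2\omega_n+C(\log\log n)^{-\gamma/2},$$
and (\ref{eq:oracle}) completes the proof.
\end{proof}

\subsection{Planar and Linear-Size Case}
We now let $p\geq2$ and show that superlinear size is necessary. We use one external result \citep[Theorem 2.5 of the arXiv version]{AB2020}: the triangulations of convex $p$-polytopes with $N$ simplices have at most $2^{p^2(p+1)!N}$ combinatorial types. The spanning tree in the next lemma is built as in Bor\r{u}vka's algorithm.

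\begin{lemma}\label{lem:tree}
In a triangulation of size $N$, one can order the simplices and give each simplex $S$ an entry facet, which lies on the boundary of the convex hull or belongs to an earlier simplex, so that $\sum_S\log\rho(S)\leq CN$. Here $\rho(S)\geq1$ is the largest area of a facet of $S$ divided by the area of its entry facet.
\end{lemma}
\begin{proof}
For a set $U$ of simplices, let $\#U$ be their number and $\phi(U)$ the largest area of any of their facets. Project orthogonally onto the hyperplane of that facet. The facets that belong to exactly one member of $U$ cover the projection of the union, so one of them has area at least $\phi(U)/\{(p+1)\#U\}$.

Start with one component for each simplex and one for the exterior of the convex hull. Repeatedly take a smallest component $U$ not containing the exterior, and join it to another component across the facet just found. After $N$ steps the chosen facets form a spanning tree. Root it at the exterior, list parents before children, and enter each simplex from its parent.

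Consider the sum of $\log\phi$ over the components not containing the exterior. It starts at $\sum_S\log\phi(\{S\})$ and ends at zero. The step that takes $U$ subtracts a number at most $\log\phi(U)$. Therefore
$$\sum_S\log\rho(S)\leq\sum_{\text{steps}}\log\{(p+1)\#U\}.$$
Share each term equally among the members of $U$. A chosen component either joins the exterior or at least doubles in size. Each simplex thus receives at most $\sum_{k\geq0}2^{-k}\log\{(p+1)2^{k+1}\}\leq C$.
\end{proof}

\begin{lemma}\label{lem:stars}
For every $\xi>0$ there is $C_\xi$ such that the following holds for each fixed $\Lambda\geq1$. With probability tending to one, in every triangulation of the sample with size at most $\Lambda n$, at most $\xi n$ vertices have a star of volume less than $\exp(-C_\xi\Lambda)/n$.
\end{lemma}
\begin{proof}
With probability tending to one, every ball of radius $n^{-1/(2p)}$ in $Q$ has a sample point in its interior. The vertices of the convex hull are then within $2n^{-1/(2p)}$ of the boundary of $Q$, so we may assume that there are at most $H=Cn^{1-1/(2p)}$ of them.

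Let $u\leq1$, and suppose that some triangulation of size at most $\Lambda n$ has more than $\xi n$ stars of volume less than $u/n$. Take entry facets from Lemma \ref{lem:tree}, and list parents before children by a fixed rule. Each interior vertex $X_i$ first appears in some simplex $S_i$, where it is opposite the entry facet. The $S_i$ are distinct. Record
\begin{itemize}
\item[(1)] the abstract complex with vertex labels $1,\ldots,n$, and the entry facets;
\item[(2)] the integers $k_i=\lceil\log_2\rho(S_i)\rceil$ and $l_i=\lceil n|S_i|\rceil$, which satisfy $\sum k_i\leq C\Lambda n$ and $\sum l_i\leq2n$;
\item[(3)] a set $D$ of at least $\xi n/2$ interior vertices with $|S_i|<u/n$, which exists for large $n$.
\end{itemize}
By the bound of Adiprasito and Benedetti, there are at most $n!\exp(C\Lambda n)$ possible records.

Fix a record. Reveal the boundary vertices, and then the interior vertices in order. When $X_i$ is reached, the entry facet $\tau$ of $S_i$ is known. The orthogonal projection of $X_i$ onto the hyperplane of $\tau$ must have barycentric coordinates of absolute value at most $2^{k_i}$, because each is, up to sign, the projected area of a facet of $S_i$ divided by the area of $\tau$. The distance from $X_i$ to that hyperplane is $p|S_i|/{\rm area}(\tau)$. Thus $X_i$ must fall in a known set of volume at most $C2^{(p-1)k_i}l_i/n$, with an additional factor $u$ if $i\in D$.

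Since $\prod l_i\leq\exp(2n)$, the record occurs with probability at most $n^{H-n}\exp(C\Lambda n)u^{\xi n/2}$. The sum over all records is at most $n^H\exp(C\Lambda n)u^{\xi n/2}$. As $H\log n=o(n)$, this tends to zero for $u=\exp(-C_\xi\Lambda)$ with $C_\xi$ large.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $p\geq2$ and $\Prob(\epsilon\neq0)>0$. There is a constant $C$ such that for every fixed $\Lambda\geq1$, with probability tending to one,
$$R(\T)\geq\exp(-C\Lambda)\quad\text{for all triangulations $\T$ of size at most $\Lambda n$}.$$
The same holds for $R_c$ if $y\in\{0,1\}$ and $\Prob\{\psi(X)\notin\{0,1/2,1\}\}>0$. For $p=2$ these bounds, with $\Lambda=2$, cover all triangulations.
\end{theorem}
\begin{proof}
Call an observation bad if $|\epsilon_i|>\eta$ in regression, or if $y_i\neq g^*(X_i)$ and $|\psi(X_i)-1/2|>\eta$ in classification. Choose $\eta>0$ so that this has a positive probability $3\xi$. Choose $t\in(0,1/4]$ so that $\psi$ varies by at most $\eta/4$ over distances at most $t\sqrt p$. Let $S$ be a simplex with a bad vertex $X_i$, and let $S'$ be $S$ shrunk towards $X_i$ by the factor $t$.

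In classification, $|F_\T-y_i|\leq1/4$ on $S'$. Hence $g_\T\neq g^*$ and $|2\psi-1|\geq\eta$ on $S'$. In regression, the absolute value of the affine function $F_\T-\psi(X_i)$ attains its maximum over $S'$ at a vertex, and this maximum exceeds $\eta$. On $S'$ shrunk towards that vertex by the factor $1/4$, it is at least half of its maximum, so $|F_\T-\psi|\geq\eta/4$ there.

In both cases $S$ contributes at least $c|S|$ to the excess risk. Each simplex belongs to $p+1$ stars, so the excess risk of every triangulation is at least
\begin{equation}\label{eq:badstars}
c\sum_{i\text{ bad}}|\text{star of }X_i|.
\end{equation}
With probability tending to one there are at least $2\xi n$ bad observations. By Lemma \ref{lem:stars}, at least $\xi n$ of them have stars of volume at least $\exp(-C_\xi\Lambda)/n$, which proves the theorem.
\end{proof}

If $|\epsilon|>\eta$ almost surely, then every observation is bad, and (\ref{eq:badstars}) is at least $c$ times the volume of the convex hull, whatever the size of $\T$. Thus for $p\geq4$ and noise independent of $X$, a consistent triangulation exists if and only if zero is in the support of the noise.

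\section{Comparisons of Statistical Learners}
We first compare with triangulations computed from the features alone, including the Delaunay triangulation. For these, a prediction is a convex combination of at most $p+1$ conditionally independent responses, with weights fixed by the features. If ${\rm Var}(y\mid X)\geq\sigma_0^2>0$, then $\E R(\T)\geq\sigma_0^2/(p+1)$ for every $n$. The unregularized DTL, which \cite{LiuYin2019} describe as consistent, is therefore not consistent in the sense used here. For a uniform design, bounded responses and smoothness conditions, \cite{BHM2018} bound its limiting excess risk by $2/(p+2)$ times the Bayes risk. That bound vanishes only as $p\to\infty$. In their setting the choice of triangulation is regarded as unimportant once the simplices are small \citep[Section 3.5.2]{Belkin2021}. When the responses may be used, Theorem \ref{thm:reg} shows that this choice can remove the entire excess risk already at $p=4$.

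We next compare with other interpolating methods. The Hilbert kernel estimate \citep{DGK1998} and the singular-weight estimates of \cite{BHM2018} and \cite{BRT2019} are consistent in fixed dimension, and the last two attain minimax rates. They average a growing number of responses in each prediction. The learner (\ref{eq:learner}) combines only $p+1$ responses, and is consistent because it selects them. In this respect it resembles the edited nearest neighbor rule of \cite{Wilson1972}. Editing deletes the suspicious observations, whereas here all of them remain vertices and are fitted exactly.

\section{Discussion}
We have shown that the best triangulation of a noisy sample is inconsistent in the plane and consistent from dimension four on. The reason is geometrical. Consistency requires a superlinear number of simplices, which the plane does not allow. For $p\geq4$ a simplex can be cut along any given direction while all its parts keep one common edge, and this produces the simplices needed.

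Several questions remain open. For $p=3$, Theorem \ref{thm:lower} shows that consistency would require superlinear triangulations of random points. Our construction does not apply, since a plane containing the edge $aa'$ is in general determined by one further direction, and Lemma \ref{lem:bisect} fails. The rates we obtain are very slow, and we have not shown that they are optimal. As for computation, (\ref{eq:learner}) is a search over all triangulations, and the constants in Theorem \ref{thm:geo} are far too large for practical sample sizes. It would be of interest to know whether weighted Delaunay triangulations, which have only $n$ real parameters, already suffice for consistency.

\end{document}
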